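# Acceleration by Spectral Gaps in First-order Convex Optimization: Beyond Quadratics and Fixed Eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic whose eigenvalues form a few clusters can be minimized much faster than its condition number suggests. For non-quadratic objectives, such guarantees have been available only near the solution, or when the clusters are attached to fixed subspaces. We remove both restrictions. Let $f$ be twice continuously differentiable, with the spectrum of its Hessian contained at every point in $r$ separated intervals $[\mu_i,L_i]$. We give a deterministic method that reaches relative accuracy $\varepsilon$ with

$$O_r\Big(\prod_{i\le r}\sqrt{L_i/\mu_i}\;\prod_{i<r}\log(\mu_{i+1}/L_i)\;\log(1/\varepsilon)\Big)$$

gradient evaluations. The eigenspaces may rotate, the clusters may contain any number of eigenvalues, and no modulus of continuity is required of the Hessian. When $L_i\ge2\mu_i$ for all $i$, the bound is optimal among deterministic methods, even on quadratics, up to a factor depending only on $r$. Continuity of the Hessian is essential: if the spectral condition holds only almost everywhere, the square root of the global condition number is again necessary.

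## 1. Introduction

Fitting a model to data typically leads to a problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is accessed through its gradient. If $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, the method of Nesterov (1983) gains a constant factor of accuracy every $O(\sqrt{L/\mu})$ queries. This cannot be improved in the worst case (Nemirovski and Yudin, 1983).

The condition number only describes the two ends of the spectrum. Hessians measured in machine learning often show a bulk of small eigenvalues and a separate group of large outliers (Sagun et al., 2017; Ghorbani et al., 2019). We model such a picture by assuming that

$$f\in C^2(\mathbb R^d)\quad\text{and}\quad \operatorname{spec}\nabla^2f(x)\subset S\triangleq\bigcup_{i=1}^r[\mu_i,L_i]\quad\text{for all }x, \tag{2}$$

where $0<\mu_1\le L_1<\mu_2\le\dots\le L_r$. We write

$$\kappa_i=\frac{L_i}{\mu_i},\qquad \gamma_i=\frac{\mu_{i+1}}{L_i},\qquad Q=\prod_{i=1}^r\sqrt{\kappa_i}\;\prod_{i=1}^{r-1}\log\gamma_i .$$

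Throughout, we assume $\gamma_i\ge2$, which can be arranged by merging nearby intervals. For instance, when $S=[1,2]\cup[K,2K]$, the quantity $Q$ is of order $\log K$, whereas Nesterov's bound is of order $\sqrt K$.

For quadratics, the benefit of gaps is explained by polynomial approximation on $S$. That explanation does not extend to (2). A difference of gradients involves an *average* of Hessians, and an average of matrices with spectrum in $S$ can have eigenvalues inside the gaps. To our knowledge, it has remained open whether (2) alone permits any global improvement in the order of the complexity.

We show that it permits the entire improvement available for quadratics. For fixed $r$ and $\kappa_i\ge2$, the deterministic oracle complexity under (2) is $\Theta(Q\log(1/\varepsilon))$.

After a discussion of earlier work and an overview, Section 2 develops the geometry of functions with a gap. Section 3 describes the method and Section 4 analyzes it. Lower bounds appear in Section 5.

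### 1.1 Related Work

The effect of clustered eigenvalues on Krylov methods is classical (Axelsson and Lindskog, 1986; Driscoll et al., 1998). Goujaud et al. (2022) exploit gaps with cyclical step sizes in the heavy-ball method, and their guarantee beyond quadratics is local. Oymak (2021) treats two clusters, including non-quadratic functions whose Hessians split along a fixed subspace up to a small cross term.

The closest work is that of Kelner et al. (2022). They consider sums $f(x)=\sum_i f_i(P_ix)$, where the $P_i$ project onto unknown but *fixed* orthogonal subspaces, and $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth. Their recursive interleaving of long and short steps has complexity $\prod_i\sqrt{\kappa_i}$ times a polylogarithm of the global condition number. They also prove a nearly matching lower bound on quadratics by potential theory. Our theorem includes their class, does not need the decomposition, and leaves no logarithmic factor between the two bounds.

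Other methods remove a small number of large eigenvalues, under a Lipschitz or self-concordance condition on the Hessian (Liu et al., 2023; Doikov et al., 2024). Su et al. (2026) study stationary points when the spectrum lies in two intervals on either side of the origin. Our gaps lie inside the spectrum of a convex function, and we use them to reduce the dependence on its condition number.

Alternating relaxation with long steps is an old idea. It appears in the ravine method of Gelfand and Tsetlin (1961) and in projective integrators for stiff equations (Gear and Kevrekidis, 2003).

Away from the gaps, we use known tools:

- the accelerated proximal point method of Güler (1992), in the inexact form of Monteiro and Svaiter (2013);
- the technique of wrapping a linearly convergent solver in such a loop, warm-started at the proximal center (Lin et al., 2018);
- recursive regularization for making gradients small (Allen-Zhu, 2018; Lan et al., 2023).

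The main new ingredients are Theorem 4 and the reduction built on it, Proposition 8.

### 1.2 Overview of the Method

We call the method a *proximal cascade*. It starts from a solver for strongly regularized versions of (1), and converts it into solvers for weaker and weaker regularization.

**Crossing a cluster.** Lowering the regularization from $\lambda$ to $\nu$ always costs at most a factor $O(\sqrt{\lambda/\nu})$, by acceleration.

**Crossing a gap.** If $\lambda$ and $\nu$ lie well inside the same gap, the factor drops to $O(\log(\lambda/\nu))$. We take short proximal steps for as long as they shrink the gradient geometrically. When they stop doing so, we prove that one gradient step with step size $1/\nu$ approximately solves the $\nu$-regularized problem.

**Summary of the complexity results.** Multiplying these factors gives $Q$. Table 1 compares the resulting bounds.

| Class of objectives | Upper bound | Lower bound |
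|---|---|---|
| Smooth and strongly convex | $\sqrt{L_r/\mu_1}$ | $\sqrt{L_r/\mu_1}$ |
| Fixed orthogonal subspaces (Kelner et al., 2022) | $\prod_i\sqrt{\kappa_i}\cdot\operatorname{polylog}(L_r/\mu_1)$ | $Q$ |
| Assumption (2) | $Q$ (Theorem 10) | $Q$ (Proposition 12) |
| Spectrum in $S$ only almost everywhere | $\sqrt{L_r/\mu_1}$ | $\sqrt{L_r/\mu_1}$ (Proposition 13) |

*Table 1: Gradient evaluations per constant factor of accuracy, for deterministic methods and $\kappa_i\ge2$. Factors depending only on $r$ are omitted.*

## 2. Spectral Gaps and the Proximal Path

For a differentiable function $f$, we write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

### 2.1 A Basic Consequence of a Gap

**Definition 1 (Gap).** Let $0<2\ell\le m$. A convex differentiable function $f$ *has the gap* $(\ell,m)$ if, for all $x,y$,

$$D_f(x,y)\le \ell\|x-y\|^2+\frac1m\|\nabla f(x)-\nabla f(y)\|^2. \tag{3}$$

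This property is unchanged when an affine function is added to $f$. It is the only information about gaps that our method uses.

**Proposition 2 (From Hessians to function values).** *Let $f\in C^2(\mathbb R^d)$ be convex and let $0<2\ell\le m$. If no Hessian of $f$ has an eigenvalue in $(\ell,m)$, then $f$ has the gap $(\ell,m)$.*

**Proof.** We use Hadamard's global inversion theorem: a $C^1$ map $F:\mathbb R^d\to\mathbb R^d$ whose Jacobians are invertible, with uniformly bounded inverses, is a diffeomorphism onto $\mathbb R^d$ (Ortega and Rheinboldt, 1970, Section 5.3).

Fix $a\in(\ell,m)$ and set $\phi=f-\frac a2\|\cdot\|^2$. The eigenvalues of $\nabla^2\phi$ stay at distance at least $\min\{a-\ell,m-a\}$ from zero. Hence $\nabla\phi$ has a $C^1$ inverse $X$, defined on all of $\mathbb R^d$.

Although $\phi$ need not be convex, we may form its classical Legendre transform $\phi^\sharp(u)=\langle u,X(u)\rangle-\phi(X(u))$. It satisfies

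$$\nabla\phi^\sharp=X,\qquad \nabla^2\phi^\sharp(u)=\big[\nabla^2\phi(X(u))\big]^{-1}\preceq\frac1{m-a}I .$$

Let $\Delta=x-y$ and $G=\nabla f(x)-\nabla f(y)$. Substitution and Taylor's formula give

$$D_\phi(x,y)=D_{\phi^\sharp}\big(\nabla\phi(y),\nabla\phi(x)\big)\le\frac{\|G-a\Delta\|^2}{2(m-a)} .$$

We add $\frac a2\|\Delta\|^2$ and let $a$ decrease to $\ell$, obtaining

$$D_f(x,y)\le\frac{\ell m\|\Delta\|^2+\|G\|^2-2\ell\langle G,\Delta\rangle}{2(m-\ell)} .$$

Since $\langle G,\Delta\rangle\ge0$ and $2(m-\ell)\ge m$, this implies (3). ∎

Three examples indicate the scope of the definition.

**Fixed orthogonal subspaces.** In the model of Kelner et al. (2022), the first $i$ components contribute at most $\frac{L_i}2\|\Delta\|^2$ to $D_f$, by smoothness. The others contribute at most $\|G\|^2/(2\mu_{i+1})$, by strong convexity. These functions therefore have all the gaps $(L_i,\mu_{i+1})$, even when they are not $C^2$.

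**Penalties and overparameterized models.** Let $f(x)=\phi(x)+\frac12\|Ax-b\|^2$, where $\phi\in C^2$ satisfies $\mu I\preceq\nabla^2\phi\preceq\ell I$, and the nonzero eigenvalues of $A^\top A$ lie in $[m,L]$. By Weyl's inequalities, the spectrum lies in $[\mu,\ell]\cup[m,L+\ell]$. The term $\phi$ may couple the kernel of $A$ with its complement.

**Rotating eigenspaces.** On $\mathbb R^2$, let $\alpha(x)=\theta\log(1+\|x\|^2)$ and $u(x)=(\cos\alpha(x),\sin\alpha(x))$. Consider

$$f(x)=\tfrac34\|x\|^2+\tfrac K2\langle u(x),x\rangle^2 .$$

Both $\|x\|\|\nabla\alpha\|$ and $\|x\|^2\|\nabla^2\alpha\|$ are at most $2\theta$, so $\nabla^2f=\frac32I+Kuu^\top+O(K\theta)$ uniformly. For small $\theta>0$, the spectrum lies in $[1,2]\cup[K,K+2]$. Yet every direction has curvature at most $2$ somewhere and at least $K$ elsewhere. No fixed preconditioner brings the condition number below $K/2$.

### 2.2 Long Gradient Steps as Proximal Steps

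Fix a convex differentiable function $\phi$ and a point $y$. The *proximal path* is defined by $p_0=y$ and

$$p_t=\operatorname*{arg\,min}_x\Big\{\phi(x)+\frac1{2t}\|x-y\|^2\Big\}\quad(t>0).$$

With $g_t=\nabla\phi(p_t)$, we have $p_t=y-tg_t$. The first lemma is standard and does not need a gap.

**Lemma 3 (Monotonicity along the path).** *For $0\le s<t$,*

$$\|g_s-g_t\|^2\le\|g_s\|^2-\|g_t\|^2\qquad\text{and}\qquad\|p_s-p_t\|\le(t-s)\|g_0\| .$$

**Proof.** Let $\delta=g_s-g_t$. Then $(t-s)g_t=(p_s-p_t)+s\delta$, and convexity gives $\langle\delta,p_s-p_t\rangle\ge0$. Hence $\langle\delta,g_t\rangle\ge0$, which is the first claim. The same two facts give $\|p_s-p_t\|\le(t-s)\|g_t\|$, and $\|g_t\|\le\|g_0\|$ by the first claim. ∎

In general, $g_t$ may stay constant for a while and then change substantially. The next theorem shows that this cannot happen while $1/t$ moves through a gap.

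**Theorem 4 (Persistence of the gradient).** *Assume that $\phi$ has the gap $(\ell,m)$. Let $\tau\ge24/m$, and let $T=4^j\tau$ for an integer $j\ge0$. Then*

$$\|g_T-g_0\|\le2\sqrt{\|g_0\|^2-\|g_\tau\|^2}+13\sqrt{\ell T}\,\|g_0\| . \tag{4}$$

Thus, if a short proximal step barely shrinks the gradient, the explicit step $y-Tg_0$ approximates the implicit step $y-Tg_T$ for $T$ up to a small multiple of $1/\ell$.

**Proof.** We compare the decrease of $\|g_t\|^2$ on consecutive scales.

*Two consecutive scales.* Fix $s\ge6/m$ and write

$$\delta_1=g_s-g_{4s},\quad\delta_2=g_{4s}-g_{16s},\quad a=\|g_s\|^2-\|g_{4s}\|^2,\quad b=\|g_{4s}\|^2-\|g_{16s}\|^2 .$$

The three-point identity and convexity give

$$\begin{aligned}D_\phi(p_s,p_{16s})&=D_\phi(p_s,p_{4s})+D_\phi(p_{4s},p_{16s})+\langle\delta_2,p_s-p_{4s}\rangle\\&\ge\langle\delta_2,p_s-p_{4s}\rangle .\end{aligned}$$

We have $p_s-p_{4s}=3sg_{4s}-s\delta_1$ and $2\langle\delta_2,g_{4s}\rangle=b+\|\delta_2\|^2$. Therefore

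$$D_\phi(p_s,p_{16s})\ge\frac{3s}2b+\frac{3s}2\|\delta_2\|^2-s\langle\delta_1,\delta_2\rangle\ge\frac{3s}2b-\frac s6\|\delta_1\|^2\ge\frac{3s}2b-\frac s6a,$$

where the last step uses Lemma 3. In the other direction, (3) and Lemma 3 yield

$$D_\phi(p_s,p_{16s})\le225\,\ell s^2\|g_0\|^2+\frac{a+b}m\le225\,\ell s^2\|g_0\|^2+\frac s6(a+b).$$

Together, the two bounds give $b\le\frac a4+169\,\ell s\|g_0\|^2$, and hence

$$\sqrt b\le\tfrac12\sqrt a+13\sqrt{\ell s}\,\|g_0\| . \tag{5}$$

*Summation over scales.* Let $t_k=4^k\tau$ for $k\ge-1$, and $e_k=(\|g_{t_{k-1}}\|^2-\|g_{t_k}\|^2)^{1/2}$ for $k\ge0$. Since $t_{-1}\ge6/m$, we may apply (5) with $s=t_{k-2}$ for each $k\ge1$:

$$e_k\le\tfrac12e_{k-1}+\tfrac{13}4\sqrt{\ell t_k}\,\|g_0\| .$$

Summing, and using $\sum_{k=1}^j\sqrt{t_k}\le2\sqrt T$, we obtain $\sum_{k=1}^je_k\le e_0+13\sqrt{\ell T}\|g_0\|$.

By Lemma 3, $\|g_T-g_0\|\le\|g_\tau-g_0\|+\sum_{k=1}^je_k$. The same lemma bounds both $\|g_\tau-g_0\|$ and $e_0$ by $(\|g_0\|^2-\|g_\tau\|^2)^{1/2}$. This proves (4). ∎

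### 2.3 Approximate Proximal Points

For a convex differentiable objective $f$ and $\lambda>0$, let $\mathcal H_\lambda$ be the family of functions

$$h=f+\frac\lambda2\|\cdot\|^2+\text{a known affine function}.$$

Each such $h$ is $\lambda$-strongly convex, and we denote its minimizer by $x_h$. One gradient of $f$ provides one gradient of $h$.

**Definition 5 (Solver).** A *$\lambda$-solver of cost $N\ge1$* receives $h\in\mathcal H_\lambda$ and a starting point $x$. It evaluates at most $N$ gradients and returns a point $z$ with

$$\|\nabla h(z)\|\le\frac\lambda2\|x-x_h\| . \tag{6}$$

By strong convexity, (6) implies $\|z-x_h\|\le\frac12\|x-x_h\|$. In particular, $\|z-x\|\le\frac32\|x-x_h\|$.

Now let $\mathcal M$ be a $\lambda$-solver, let $h\in\mathcal H_\nu$ with $\nu<\lambda$, and set $\beta=\lambda-\nu$. For any $y$, the function $h+\frac\beta2\|\cdot-y\|^2$ belongs to $\mathcal H_\lambda$. We denote its minimizer by $p(y)$. We denote by $P_j(y)$ the result of $j$ consecutive runs of $\mathcal M$ on this function, started at $y$.

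**Lemma 6 (Accuracy of the approximate proximal point).** *Let $p=p(y)$, $z=P_j(y)$ and $\sigma=2^{-j}$, with $j\ge1$. Then*

$$\|z-p\|\le\sigma\|y-p\|,\qquad\|\nabla h(z)+\beta(z-y)\|\le\sigma\lambda\|y-p\|, \tag{7}$$

$$\|\nabla h(z)\|\le(1+2\sigma)\lambda\|y-p\|, \tag{8}$$

$$\|y-p\|^2+\|p-x_h\|^2\le\|y-x_h\|^2 . \tag{9}$$

**Proof.** Iterating (6) gives (7), and the triangle inequality then gives (8). For (9), note that $\beta\langle y-p,p-x_h\rangle=\langle\nabla h(p),p-x_h\rangle\ge0$. ∎

The proof of (9) applies to any convex differentiable function with a minimizer, and to any $\beta>0$.

## 3. The Proximal Cascade

The two procedures below take a $\lambda$-solver $\mathcal M$ and produce a $\nu$-solver, where $\lambda/\nu$ is a power of $4$. As above, $\beta=\lambda-\nu$, and $P_j$ is computed with $\mathcal M$.

> **Algorithm 1 (Crossing a cluster).** Input: $h\in\mathcal H_\nu$ and $x$.
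>
> 1. If $\nu=\lambda$, return the output of $\mathcal M$ on $(h,x)$.
> 2. Set $x_0=v_0=x$ and $K=26\sqrt{\lambda/\nu}$. For $k=1,\dots,K$, compute
> $$y_k=\frac{(k-1)x_{k-1}+2v_{k-1}}{k+1},\qquad x_k=P_2(y_k),\qquad v_k=v_{k-1}-\frac k{2\beta}\nabla h(x_k).$$
> 3. Return the output of Algorithm 1 at level $4\nu$, applied to $h+\frac{3\nu}2\|\cdot-x_K\|^2$ and started at $x_K$.

> **Algorithm 2 (Crossing a gap).** Input: $h\in\mathcal H_\nu$ and $x$.
>
> 1. Compute $y=\mathrm{Relax}(x)$.
> 2. Take the long step $w=y-\nabla h(y)/\nu$.
> 3. Return $\mathrm{Relax}(w)$.
>
> The subroutine $\mathrm{Relax}(x)$ uses $\sigma=2^{-13}$ and $J=\lceil2^{12}\log(18\lambda/\nu)\rceil$.
>
> - Set $y_0=P_{13}(x)$.
> - For $i=0,\dots,J-1$, compute $y_{i+1}=P_{13}(y_i)$. If $\|\nabla h(y_{i+1})\|>(1-2\sigma)\|\nabla h(y_i)\|$, declare a *stall* and return $y_i$.
> - If no stall occurs, return $y_J$.

**The initial solver.** The cascade needs a $\lambda_0$-solver for some $\lambda_0\ge\mu_r$. If $\nabla f$ is $L_r$-Lipschitz, we may take $\lambda_0=L_r$.

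Indeed, each $h\in\mathcal H_{L_r}$ is $L_r$-strongly convex and $2L_r$-smooth. A gradient step of size $2/(3L_r)$ thus divides the distance to $x_h$ by at least $3$. After two steps, the gradient norm is at most $\frac29L_r\|x-x_h\|$, so we have an $L_r$-solver of cost $2$.

**Choice of the levels.** All levels belong to the grid $\{4^{-j}\lambda_0:j\ge0\}$. Given a target $0<\nu\le\min\{L_1,\lambda_0\}$, the last level $\nu'$ is the grid point in $(\nu/4,\nu]$.

Call gap $i$ *wide* if $\gamma_i\ge2^{28}$. For a wide gap, let $\lambda_i$ be the largest grid point not exceeding $\mu_{i+1}/32$. Let $\nu_i$ be the smallest grid point that is at least $2^{17}L_i$. Then

$$L_i<\nu_i<\lambda_i<\mu_{i+1}\qquad\text{and}\qquad4\le2^{-26}\gamma_i\le\lambda_i/\nu_i\le\gamma_i . \tag{10}$$

We descend from $\lambda_0$ to $\nu'$. Algorithm 2 takes us from $\lambda_i$ to $\nu_i$ in each wide gap. Algorithm 1 covers each of the remaining stretches, of which there are at most $r$. Each solver so obtained serves as $\mathcal M$ for the next one.

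The recursion in Algorithm 1 is a tail call, so the whole method stores $O(r)$ vectors.

## 4. Convergence and Complexity Analysis

We analyze the two procedures separately and then combine them.

### 4.1 Analysis of a Cluster Crossing

**Proposition 7 (Cost of crossing a cluster).** *Let $f$ be convex and differentiable, and let $\mathcal M$ be a $\lambda$-solver of cost $N$. For $\nu=4^{-j}\lambda$ with $j\ge0$, Algorithm 1 is a $\nu$-solver of cost at most $156\sqrt{\lambda/\nu}\,N$.*

**Proof.** We use induction on $j$, the case $j=0$ being immediate. Let $j\ge1$, so that $\beta\ge3\lambda/4$, and write $R=\|x-x_h\|$.

*The accelerated loop.* This part is the argument of Monteiro and Svaiter (2013). Let $u_k=\nabla h(x_k)$ and $\rho_k=\|y_k-p(y_k)\|$. By (7), we have $\|x_k-y_k\|\ge\frac34\rho_k$ and

$$\|u_k+\beta(x_k-y_k)\|\le\frac\lambda4\rho_k\le\beta\|x_k-y_k\| .$$

Squaring gives $\langle u_k,x_k-y_k\rangle\le-\|u_k\|^2/(2\beta)$.

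Set $a_k=k/(2\beta)$ and $A_k=k(k+1)/(4\beta)$. Then $A_k=A_{k-1}+a_k\ge\beta a_k^2$ and $A_ky_k=A_{k-1}x_{k-1}+a_kv_{k-1}$. With $\Delta_k=h(x_k)-h(x_h)$, convexity yields

$$\begin{aligned}A_k\Delta_k-A_{k-1}\Delta_{k-1}&\le\langle u_k,A_{k-1}(x_k-x_{k-1})+a_k(x_k-x_h)\rangle\\&=A_k\langle u_k,x_k-y_k\rangle+a_k\langle u_k,v_{k-1}-x_h\rangle\\&\le-\tfrac12a_k^2\|u_k\|^2+a_k\langle u_k,v_{k-1}-x_h\rangle\\&=\tfrac12\|v_{k-1}-x_h\|^2-\tfrac12\|v_k-x_h\|^2 .\end{aligned}$$

Hence $\Delta_K\le2\beta R^2/K^2$. Strong convexity and the choice of $K$ give $\|x_K-x_h\|\le R/13$.

*Making the gradient small.* Let $h'=h+\frac{3\nu}2\|\cdot-x_K\|^2\in\mathcal H_{4\nu}$. By (9), $\|x_K-x_{h'}\|\le R/13$. By induction, the returned point $z$ satisfies $\|\nabla h'(z)\|\le2\nu R/13$ and $\|z-x_K\|\le\frac32R/13$. Therefore

$$\|\nabla h(z)\|\le\|\nabla h'(z)\|+3\nu\|z-x_K\|\le\Big(2+\frac92\Big)\frac{\nu R}{13}=\frac{\nu R}2 .$$

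*Cost.* The loop uses $K(2N+1)\le78\cdot2^jN$ gradients. Including the recursive calls, the total is at most $N+78N\sum_{i=1}^j2^i\le156\cdot2^jN$. ∎

### 4.2 Analysis of a Gap Crossing

**Proposition 8 (Cost of crossing a gap).** *Assume that $f$ has the gap $(\ell,m)$, and let $\mathcal M$ be a $\lambda$-solver of cost $N$ with $\lambda\le m/24$. Let $\nu=4^{-j}\lambda$ with $j\ge1$ and $\nu\ge2^{17}\ell$. Then Algorithm 2 is a $\nu$-solver of cost at most $2^{19}\log(\lambda/\nu)\,N$.*

**Proof.** We first identify what a stall reveals, and then analyze the subroutine.

*A stall locates the minimizer.* Given a point $y$, let $\phi=h-\frac\nu2\|\cdot-y\|^2$. This function differs from $f$ by an affine term, so it has the gap $(\ell,m)$. Consider its proximal path from $y$, with $\tau=1/\lambda$ and $T=1/\nu$. By construction, $p_\tau=p(y)$ and $p_T=x_h$. Consequently,

$$g_0=\nabla h(y),\qquad g_\tau=\lambda(y-p(y)),\qquad g_T=\nu(y-x_h). \tag{11}$$

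Suppose that a stall occurs at $y$. By (8),

$$\|g_\tau\|\ge\frac{1-2\sigma}{1+2\sigma}\|g_0\|\ge(1-4\sigma)\|g_0\| .$$

Thus $\|g_0\|^2-\|g_\tau\|^2\le8\sigma\|g_0\|^2=2^{-10}\|g_0\|^2$. Theorem 4 gives

$$\|\nabla h(y)-\nu(y-x_h)\|\le\Big(\frac1{16}+\frac{13}{\sqrt{2^{17}}}\Big)\|\nabla h(y)\|\le\frac1{10}\|\nabla h(y)\| .$$

It follows that

$$\|\nabla h(y)\|\le\frac{10}9\nu\|y-x_h\|,\qquad\Big\|y-\frac{\nabla h(y)}\nu-x_h\Big\|\le\frac19\|y-x_h\| . \tag{12}$$

*The output of Relax.* Let $R=\|x-x_h\|$. We claim that $y=\mathrm{Relax}(x)$ satisfies

$$\|\nabla h(y)\|\le\frac{20}9\nu R,\qquad\Big\|y-\frac{\nabla h(y)}\nu-x_h\Big\|\le\frac29R . \tag{13}$$

By Lemma 6, $\|y_0-x_h\|\le(1+\sigma)R$ and $\|\nabla h(y_0)\|\le(1+2\sigma)\lambda R$. Let $y_I$ be the returned point. No stall occurred before index $I$, so

$$\|\nabla h(y_i)\|\le(1-2\sigma)^i(1+2\sigma)\lambda R\qquad(0\le i\le I).$$

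By (11) and Lemma 3, $\|y_i-p(y_i)\|\le\|\nabla h(y_i)\|/\lambda$. Together with (7) and (9), this gives

$$\|y_{i+1}-x_h\|\le\|y_i-x_h\|+\frac\sigma\lambda\|\nabla h(y_i)\| .$$

Summing the geometric series, we find

$$\|y_I-x_h\|\le(1+\sigma)R+\tfrac12(1+2\sigma)R\le2R .$$

If the subroutine stalled, (13) now follows from (12). Otherwise $I=J$, and the choice of $J$ gives $\|\nabla h(y_J)\|\le\nu R/9$. Then $\|y_J-x_h\|\le R/9$ by strong convexity, and (13) holds again.

*Conclusion.* By (13), the long step satisfies $\|w-x_h\|\le\frac29R$. Applying (13) to the second call, the output has gradient norm at most $\frac{20}9\cdot\frac29\,\nu R\le\frac12\nu R$.

The cost is at most $2(J+1)(13N+1)\le28(J+1)N$. Since $\lambda/\nu\ge4$, we have $J+1\le2^{14}\log(\lambda/\nu)$, which gives the stated bound. ∎

### 4.3 Global Complexity

Up to a constant, each gap multiplies the usual accelerated complexity by $\log\gamma_i/\sqrt{\gamma_i}$.

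**Theorem 9 (Cost of the cascade).** *Let $f$ be convex and differentiable, with the gaps $(L_i,\mu_{i+1})$ for $i<r$. Suppose that a $\lambda_0$-solver of cost $N$ is given, with $\lambda_0\ge\mu_r$. For any $0<\nu\le\min\{L_1,\lambda_0\}$, the cascade is a $\nu'$-solver with $\nu'\in(\nu/4,\nu]$. Its cost is at most*

$$2^{40r-31}\,N\sqrt{\frac{\lambda_0}\nu}\;\prod_{i=1}^{r-1}\frac{\log\gamma_i}{\sqrt{\gamma_i}} .$$

**Proof.** Proposition 8 applies to every wide gap. By (10), crossing it multiplies the cost by at most

$$2^{19}\log\gamma_i\le\sqrt{\lambda_i/\nu_i}\cdot2^{32}\frac{\log\gamma_i}{\sqrt{\gamma_i}} .$$

By Proposition 7, each of the at most $r$ other stretches multiplies the cost by at most $2^8$ times the square root of the ratio of its endpoints. All these square roots telescope to $\sqrt{\lambda_0/\nu'}\le2\sqrt{\lambda_0/\nu}$.

If gap $i$ is not wide, then $2^{32}\log\gamma_i/\sqrt{\gamma_i}\ge1$, so this factor may be included as well. The resulting constant is $2\cdot2^{8r}\cdot2^{32(r-1)}$. ∎

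#### 4.3.1 Strongly Convex Objectives

**Theorem 10 (Global complexity under spectral gaps).** *Assume (2). More generally, let $f$ be $\mu_1$-strongly convex, with an $L_r$-Lipschitz gradient and the gaps $(L_i,\mu_{i+1})$ for $i<r$. Let $x^*$ be its minimizer. For any $x_0$ and $\varepsilon\in(0,1)$, repeated use of the cascade finds $\hat x$ with*

$$\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|\qquad\text{and}\qquad\|\nabla f(\hat x)\|\le\varepsilon\|\nabla f(x_0)\|$$

*after at most $2^{40r}\,Q\,\lceil\log_2(1/\varepsilon)\rceil$ gradient evaluations.*

**Proof.** By Proposition 2, assumption (2) implies the more general one. Apply Theorem 9 with $\lambda_0=L_r$, $N=2$ and $\nu=\mu_1/4$. Since $L_r/\mu_1=\prod_i\kappa_i\prod_i\gamma_i$, the resulting solver costs at most $2^{40r}Q$.

Given $x$, run this solver from $x$ on $h=f+\frac{\nu'}2\|\cdot-x\|^2$, and call its output $x^+$. With $R=\|x-x^*\|$, inequality (9) gives $\|x-x_h\|\le R$. Therefore

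$$\|\nabla f(x^+)\|\le\|\nabla h(x^+)\|+\nu'\|x^+-x\|\le2\nu'R\le\frac{\mu_1R}2 .$$

By strong convexity, $\|x^+-x^*\|\le R/2$ and $\|\nabla f(x^+)\|\le\frac12\|\nabla f(x)\|$. It remains to repeat this round $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

For example, take a bulk in $[\mu,\ell]$ and any number of outliers in $[L/2,L]$, with $L\ge4\ell$. The complexity is $O(\sqrt{\ell/\mu}\,\log(L/\ell)\log(1/\varepsilon))$.

#### 4.3.2 Other Settings

Theorem 9 does not require strong convexity, and it treats the initial solver as a black box. The following consequences are proved in Appendix B. Here $C$ denotes an absolute constant.

**Corollary 11 (Extensions).**

**(a) Convex objectives.** *Assume (2), but with $\mu_1=0<L_1$. Let $f$ have a minimizer within a known distance $R$ of $x_0$. For $0<\varepsilon\le L_1R^2$, an optimality gap of at most $\varepsilon$ is reached with at most*

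$$C^r\sqrt{\frac{L_1R^2}\varepsilon}\;\prod_{i=2}^r\sqrt{\kappa_i}\;\prod_{i=1}^{r-1}\log\gamma_i$$

*gradients.*

**(b) Nonconvex objectives.** *Let $f\in C^2$ be bounded below, with Hessian spectrum in $[-\ell,\ell]\cup[m,L]$ and $m\ge4\ell>0$. A point with $\|\nabla f\|\le\varepsilon$ is found with at most*

$$C\sqrt{\frac Lm}\,\log\Big(\frac m\ell\Big)\Big(1+\frac{\ell\,(f(x_0)-\inf f)}{\varepsilon^2}\Big)$$

*gradients.*

**(c) Finite sums.** *Let $f=\frac1n\sum_{j=1}^nf_j$ satisfy (2), where each $f_j$ is convex and $\bar L$-smooth. No gap is required of the individual $f_j$. The guarantee of Theorem 10 is achieved with an expected number of component gradients at most*

$$C^r\log(n+1)\Big(n+\sqrt{n\bar L/\mu_r}\Big)\prod_{i=1}^{r-1}\big(\sqrt{\kappa_i}\log\gamma_i\big)\,\lceil\log_2(1/\varepsilon)\rceil .$$

**(d) Unknown gaps.** *Assume (2), and suppose that only $\mu_1$, $L_r$ and $r$ are known. A point with $\|\nabla f\|\le\varepsilon\|\nabla f(x_0)\|$ is found with at most*

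$$C^rQ\Big(\lceil\log_2(1/\varepsilon)\rceil+\big(3+\log_4(L_r/\mu_1)\big)^{2r-2}\Big)$$

*gradients.*

## 5. Lower Bounds

In this section, methods are deterministic. They may query values and gradients at arbitrary points, the dimension is sufficiently large, and $x_0=0$.

### 5.1 Optimality of the Rate

The next bound is, up to its constants and accuracy measure, due to Kelner et al. (2022). We include a short proof so that both sides of the characterization can be checked here. The reduction to polynomials is classical (Nemirovsky, 1992).

**Proposition 12 (Lower bound on quadratics).** *Assume $\kappa_i\ge2$ for all $i$. For every method making $N$ queries, there is a quadratic satisfying (2), with $x^*\neq0$, on which the output obeys*

$$\|\hat x-x^*\|\ge e^{-4^rN/Q}\,\|x_0-x^*\| .$$

**Proof.** Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $N$ with $P(0)=1$. Let $E=e^{-4^rN/Q}$. By Lemma 15, $\max_S|P|\ge E$ for all $P\in\mathcal P$.

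The moment vectors, up to order $2N$, of finitely supported probability measures $w$ on $S$ form a compact convex set. The quantity $\int P^2dw$ is linear in these moments and convex in $P$. The minimax theorem thus provides distinct points $s_1,\dots,s_q\in S$ and weights $w_j>0$, summing to one, such that

$$\sum_jw_jP(s_j)^2\ge E^2\quad\text{for all }P\in\mathcal P .$$

In particular, $q>N$.

Let $A=\operatorname{diag}(s_j)$, $z^*=(\sqrt{w_j})_j$ and $b=Az^*$. Any $z$ in the span of $b,\dots,A^{N-1}b$ satisfies $z^*-z=P(A)z^*$ for some $P\in\mathcal P$. Hence $\|z-z^*\|\ge E$.

In the basis obtained by orthonormalizing $b,Ab,\dots,A^{q-1}b$, the matrix $A$ is tridiagonal and $b$ is a multiple of the first vector. Thus $\psi(z)=\frac12z^\top(A-\mu_1I)z-b^\top z$ is a chain in the sense of Lemma 14. That lemma, with $\mu=\mu_1$, gives a quadratic with spectrum in $S$ and minimizer $x^*=Uz^*$ of norm one. Moreover, $\|\hat x-x^*\|\ge\|U^\top\hat x-z^*\|\ge E$. ∎

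Relative accuracy $\varepsilon$ therefore requires $4^{-r}Q\log(1/\varepsilon)$ queries. For fixed $r$ and $\varepsilon\le1/2$, this matches Theorem 10.

### 5.2 Necessity of a Continuous Hessian

Theorem 10 involves no modulus of continuity, so one might expect it to hold when the Hessian exists only almost everywhere. This is false. The counterexample is a smoothed maximum, of the type used by Guzmán and Nemirovski (2015).

**Proposition 13 (Almost-everywhere gaps do not help).** *Let $0<\mu<L$, and consider a method making $N$ queries, with $N+1\le\frac13\sqrt{2L/\mu}$. There is a $\mu$-strongly convex, $L$-smooth function whose Hessian has spectrum in $\{\mu,L\}$ outside finitely many hyperplanes, and on which $\|\hat x-x^*\|>\frac12\|x_0-x^*\|$.*

**Proof.** Let $K=L/\mu$, and define $\theta$ by $\sum_{i\ge1}(\theta-i)_+=K$. This sum is at most $\theta^2/2$, so $\theta\ge\sqrt{2K}\ge3(N+1)$.

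Set $q=\lceil\theta\rceil$ and $c=(1,\dots,q)$. Let $\Pi$ be the Euclidean projection onto the probability simplex $\Sigma\subset\mathbb R^q$, and define

$$\psi(z)=\max_{g\in\Sigma}\Big\{\langle g,z\rangle-\frac{\langle g,c\rangle+\frac12\|g\|^2}{L-\mu}\Big\},\qquad\text{so that}\qquad\nabla\psi(z)=\Pi\big((L-\mu)z-c\big).$$

Recall that $\Pi(v)_i=(v_i+t)_+$, where $t$ makes the entries sum to one. An entry of $v$ that is at least $1$ below another entry therefore receives zero weight. If $z_i=0$ for all $i>j$, this applies to every $i>j+1$, by comparison with entry $j+1$. Thus $\psi$ is a chain.

Take $f(x)=\psi(U^\top x)+\frac\mu2\|x\|^2$ from Lemma 14. The map $\Pi$ is nonexpansive and piecewise affine, and its Jacobian on each piece is an orthogonal projector. This gives the stated smoothness and spectrum.

Let $g_i=(\theta-i)_+/K$. The formula for $\Pi$, with $t=\theta$, shows that $\nabla\psi(-g/\mu)=g$. Hence $x^*=-Ug/\mu$. Since $U^\top\hat x$ is supported on the first $N$ coordinates, comparison with integrals gives

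$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge\frac{\sum_{i>N}(\theta-i)_+^2}{\sum_{i\ge1}(\theta-i)_+^2}\ge\Big(\frac{\theta-N-1}\theta\Big)^3\ge\frac8{27}>\frac14 .\qquad∎$$

## 6. Conclusion

For a fixed number of clusters, each with condition number at least $2$, minimizing a $C^2$ function with clustered Hessian spectrum has the same deterministic oracle complexity as minimizing a quadratic, up to constants. A gap forces a global inequality on function values. That inequality allows one long gradient step to replace a long proximal step.

Our constants are large and have not been optimized, so the result concerns oracle complexity and makes no claim about practical speed. The upper and lower bounds differ by a factor exponential in $r$, and we have proved lower bounds only for deterministic methods. It also remains open whether a few eigenvalues can be allowed to travel through the gaps at a moderate cost.

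## Appendix A. Useful Lemmas

The first lemma is the standard resisting-oracle argument (Nemirovski and Yudin, 1983; Carmon et al., 2020). Call a differentiable function $\psi:\mathbb R^q\to\mathbb R$ a *chain* if, for every $0\le j<q$, its gradient at any point supported on the first $j$ coordinates is supported on the first $j+1$.

**Lemma 14 (Resisting oracle).** *Let $\psi$ be a chain, $\mu>0$, $N<q$ and $d\ge q+N+1$. For every deterministic method making $N$ queries, there is $U\in\mathbb R^{d\times q}$ with orthonormal columns such that the following holds. On $f(x)=\psi(U^\top x)+\frac\mu2\|x\|^2$, the output $\hat x$ has $U^\top\hat x$ supported on the first $N$ coordinates.*

**Proof.** Denote the queries by $x_1,\dots,x_N$ and the output by $x_{N+1}$. Choose the columns in order. Take $u_i$ to be a unit vector orthogonal to the earlier columns and to $x_1,\dots,x_{\min\{i,N+1\}}$.

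With this rule, $U^\top x_i$ is supported on the first $i-1$ coordinates. By the chain property, the value and gradient at $x_i$ depend only on $u_1,\dots,u_i$. Thus $x_{i+1}$ is determined before $u_{i+1}$ must be chosen, and the construction is consistent. ∎

**Lemma 15 (Polynomials on a union of intervals).** *Assume $\kappa_i\ge2$ for all $i$. If $P$ has degree at most $N$ and $P(0)=1$, then $\max_S|P|\ge e^{-4^rN/Q}$.*

**Proof.** The Green function of $\mathbb C\setminus[\mu_i,L_i]$ with pole at infinity is

$$G_i(z)=\operatorname{arccosh}\frac{|z-\mu_i|+|z-L_i|}{L_i-\mu_i}.$$

It is continuous, nonnegative, and harmonic outside the interval. On the disc $|z|\le\mu_i$, we have

$$G_i(z)\le\operatorname{arccosh}\Big(1+\frac4{\kappa_i-1}\Big)\le\sqrt{\frac8{\kappa_i-1}}\le\frac4{\sqrt{\kappa_i}} .$$

On the circle $|z|=\mu_{i+1}$, we have $G_i(z)\ge\operatorname{arccosh}(2\gamma_i-1)\ge\log\gamma_i$.

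The function $u=\log(|P|/\max_S|P|)$ is subharmonic on $\mathbb C$ and nonpositive on $S$. Let $M_i=\max\{0,\max_{|z|\le\mu_i}u(z)\}$. Bernstein's lemma (Ransford, 1995, Section 5.5) states that $|P(z)|\le e^{NG_r(z)}\max_{[\mu_r,L_r]}|P|$. Hence $M_r\le4N/\sqrt{\kappa_r}$.

For $i<r$, consider the disc $|z|<\mu_{i+1}$ with the segment $[\mu_i,L_i]$ removed. On its boundary, $u\le M_{i+1}G_i/\log\gamma_i$. The maximum principle extends this inequality to the interior, so

$$M_i\le\frac{4M_{i+1}}{\sqrt{\kappa_i}\,\log\gamma_i}.$$

It follows that $-\log\max_S|P|=u(0)\le M_1\le4^rN/Q$. ∎

## Appendix B. Proof of Corollary 11

**(a)** Apply Theorem 9 with $\lambda_0=L_r$ and $\nu=\varepsilon/R^2$. Run the solver once from $x_0$ on $h=f+\frac{\nu'}2\|\cdot-x_0\|^2$. By (9), $\|x_0-x_h\|\le R$. The output $z$ therefore satisfies

$$f(z)\le h(z)\le h(x_h)+\frac{\|\nabla h(z)\|^2}{2\nu'}\le\min f+\frac{\nu'R^2}2+\frac{\nu'R^2}8\le\min f+\varepsilon .$$

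**(b)** The function $f+\frac\ell2\|\cdot\|^2$ is convex, with spectrum in $[0,2\ell]\cup[m,2L]$. Theorem 9 provides a $\nu'$-solver for it, with $\nu'\in(\ell/4,\ell]$ and cost $O(\sqrt{L/m}\log(m/\ell))$.

Given $x$, run this solver from $x$ on $h=f+\frac{\ell+\nu'}2\|\cdot-x\|^2$. Let $x^+$ be the output and $\rho=\|x-x_h\|$. Strong convexity gives $h(x)-h(x_h)\ge\nu'\rho^2/2$ and $h(x^+)-h(x_h)\le\nu'\rho^2/8$. Therefore

$$f(x)-f(x^+)\ge\tfrac3{32}\ell\rho^2,\qquad\|\nabla f(x^+)\|\le\tfrac12\nu'\rho+\tfrac32(\ell+\nu')\rho\le\tfrac72\ell\rho .$$

Each round that ends with gradient norm above $\varepsilon$ thus decreases $f$ by at least $\varepsilon^2/(131\ell)$. This bounds the number of rounds.

**(c)** Take $\lambda_0=\max\{\mu_r,\bar L/n\}$. Every $h\in\mathcal H_{\lambda_0}$ is an average of convex $L'$-smooth functions, with $L'=\bar L+\lambda_0\le(n+1)\lambda_0$. One epoch of SVRG uses $O(n+L'/\lambda_0)=O(n)$ component gradients, and multiplies the expected optimality gap by at most an absolute constant $\rho<1$ (Xiao and Zhang, 2014). Starting from $x$, with $R=\|x-x_h\|$, the iterate $z_s$ after $s$ epochs satisfies

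$$\mathbb E\|\nabla h(z_s)\|^2\le\rho^s(n+1)^2\lambda_0^2R^2 .$$

Stop as soon as $\|\nabla h(z_s)\|\le\frac{\lambda_0}3\|z_s-x\|$. Since $\|z_s-x_h\|\le\|\nabla h(z_s)\|/\lambda_0$, this test implies (6). For the same reason, it succeeds whenever $\|\nabla h(z_s)\|\le\lambda_0R/4$. By Markov's inequality, the expected number of epochs is $O(\log(n+1))$.

We thus have a solver that always satisfies (6). On every input, its expected cost equals that of $O(\log(n+1))$ full gradients. The cascade calls it a deterministically bounded number of times, so the proofs of Theorems 9 and 10 apply to expected costs.

**(d)** The cascade of Theorem 10 uses at most $B=3+\log_4(L_r/\mu_1)$ grid levels. It depends on the gaps only through the list of at most $r-1$ pairs $(\lambda_i,\nu_i)$. There are at most $B^{2r-2}$ such lists. All loops have fixed caps, so the query budget computed for a list from Propositions 7 and 8 is respected even if the list is wrong.

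Order the lists by budget. Perform rounds with the current list for as long as each round halves $\|\nabla f\|$. When a round fails, discard its output and move to the next list.

The correct list never fails, so every round costs at most $2^{40r}Q+1$ gradients, including the test. There are at most $B^{2r-2}$ failed rounds, and $\lceil\log_2(1/\varepsilon)\rceil$ successful rounds suffice. ∎
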